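# Specifying the Number of Dynamic Factors without Moments: Consistency and the Detection Boundary

Claude

*Autonomous unpublished manuscript*

The number of common shocks behind a large panel of time series is usually defined and estimated through a spectral density matrix. That matrix does not exist for infinite-variance data, and the available moment-free methods count only static factors. We show that the number of shocks in a generalized dynamic factor model can be estimated consistently without ellipticity, symmetry or mixing, as the cross-section size $N$ and the sample size $T$ diverge at any relative rate. Tails are restricted only by the requirement that the effect of remote shocks dies out, so for finite filters they are arbitrary. We also find the exact order of the weakest detectable factor. Suppose that the shocks have a moment of order $\alpha\le2$ and the filters decay like $|j|^{-\beta}$, with $\beta\ge1$ and $\alpha\beta>1$. Then uniformly consistent estimation is possible if and only if the amplitude of the weakest factor is of larger order than $\min\{N,T\}^{-1/2}+T^{1/\alpha-\beta}$. Finally, we give a consistent polynomial-time estimator based on the multivariate Kendall's tau matrix.

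## 1 Introduction

In the generalized dynamic factor model of Forni et al. [10] and Forni and Lippi [11], a few common shocks reach many series through unknown, possibly infinite, lag polynomials. The number $q$ of these shocks is the quantity of economic interest. The number of static factors, studied in [1, 5], also counts their lags and can be infinite.

Bai and Ng [6] and Amengual and Watson [3] estimated $q$ when the static factors follow a finite autoregression. For the general model, Hallin and Liška [13] gave information criteria, Onatski [18] gave a test, and Avarucci et al. [4] gave eigenvalue ratio criteria. These methods rest on covariances or spectra, and their theory uses moments of order four or more. Trucíos et al. [22] proposed outlier-robust procedures within the same second-order framework.

Heavy-tailed theory has been developed for the static model. Yu, He and Zhang [25] used the multivariate Kendall's tau matrix to determine the factor number for independent elliptical observations. Later work covers loadings [14], scale mixtures [20], quantile factors [9] and dependent data with slightly more than two moments [7]. Most recently, Cen, Yan and Cho [8] allowed anomalies, again for an independent elliptical sample. Yu, He and Zhang left the stationary and dynamic cases open. They also remarked that, once ellipticity is given up, a fourth moment appears hard to avoid.

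The static remedies do not carry over, because normalizing each observation changes the dynamic rank. Consider $\chi_t=(\varepsilon_t,\varepsilon_{t-1})^\top$, driven by one i.i.d. symmetric continuous shock. The spatial signs $\chi_t/\|\chi_t\|$ have variances $1/2$. Their only other nonzero autocovariance is $c=\mathrm E\{\varepsilon_t^2/(\|\chi_t\|\|\chi_{t+1}\|)\}$, and $c<1/2$ by the Cauchy–Schwarz inequality. Their spectral density therefore has rank two.

This paper solves the dynamic problem in three parts.

1. We construct an estimator of $q$ that is consistent for stationary shocks having a density given their past. For finite filters the tails are arbitrary, and for ARMA filters a logarithmic moment is enough.
2. We prove that it attains the minimax detection boundary, with no logarithmic loss. The boundary reveals a trade-off between tails and memory that has no static counterpart.
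3. We show that Kendall's tau, followed by a singular value count on stacked observations, gives consistency in polynomial time.

We know of no earlier consistency theorem for $q$ in this model under infinite variance.

Fitting moving averages under a robust loss is an idea of Peña and Yohai [19]. Smucler [21] proved consistency of their least squares reconstruction under moment conditions, with one factor and a known lag order. Stacking lags before extracting principal components appears in [15]. Our analysis counts dimensions, in the spirit of the link between spectral rank and information dimension found for Gaussian processes by Geiger and Koch [12]. Its main tool is Warren's bound on sign patterns [24]. Bounds of this kind were applied to low-rank matrices in [2].

We use the following notation. Let $m=\min\{N,T\}$ and let $[a]$ be the integer part of $a$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\sigma_j(\cdot)$ for the $j$-th largest singular value. Frequencies are measured by Lebesgue measure on $[-\pi,\pi]$, normalized to total mass one. Limits are taken as $m\to\infty$, and the model may change with $(N,T)$. The relation $X=O_p(Y)$ means $\lim_{M\to\infty}\limsup_m\Pr(|X|>MY)=0$. It is uniform in an index if it holds with the supremum of the probabilities over that index.

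Section 2 describes the model. Section 3 presents the estimators and their consistency, and Section 4 gives the detection boundary. Section 5 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Dynamic Factor Model

We observe
$$
y_t=\mu+\chi_t+u_t,\qquad \chi_t=\sum_{j\in\mathbb Z}B_j\varepsilon_{t-j},\qquad t=1,\ldots,T. \tag{2.1}
$$
Here $\mu\in\mathbb R^N$ and the $N\times q$ matrices $B_j$ are deterministic, and the series converges in probability. The number $q\ge0$ is fixed and does not exceed a known integer $\bar q\ge1$. Throughout,
$$\eta=1/(100\bar q^{\,2}).$$

**Assumption 1.** The process $\{\varepsilon_t\}$ is strictly stationary. Given $\varepsilon_{t-1},\varepsilon_{t-2},\ldots$, the vector $\varepsilon_t$ has a Lebesgue density $f_t$. Moreover $\|\varepsilon_t\|=O_p(1)$ and $f_t(\varepsilon_t)=O_p(1)$.

This replaces the usual requirement that the shocks be orthonormal white noise. It prevents one shock from being a filtered copy of the others. The last sentence is automatic when the law of the shocks does not depend on $(N,T)$. Stable, skewed and GARCH shocks with absolutely continuous innovations are allowed, and the process need not be ergodic.

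**Assumption 2.** We have $\sup_j\|B_j\|=O(\sqrt N)$. For some $\gamma>0$, uniformly in integers $k,\ell\ge1$,
$$
\frac1N\sum_{|j|>\ell}\|B_j\|^2=O(\ell^{-2\gamma}),\qquad
\frac1{Nk}\sum_{t=1}^k\Big\|\chi_t-\sum_{i=1-\ell}^{k+\ell}B_{t-i}\varepsilon_i\Big\|^2=O_p(\ell^{-2\gamma}).
$$

In words, shocks far from a window have little effect on it. Taking $k=1$ gives, uniformly in $t$,
$$
r_t^{(\ell)}:=\sum_{|j|>\ell}B_j\varepsilon_{t-j},\qquad \|r_t^{(\ell)}\|=O_p(\sqrt N\ell^{-\gamma}). \tag{2.2}
$$

**Lemma 2.1.** *Under Assumption 1, each of the following implies Assumption 2. In (a) and (b) every $\gamma>0$ is allowed, and in (c) we have $\gamma=\beta-1/\alpha$.*

*(a) $\|B_j\|\le C\sqrt N$, and $B_j=0$ outside a fixed finite set of lags.*

*(b) $\|B_j\|\le C\sqrt N\rho^{|j|}$ with $0<\rho<1$, and the shocks have a fixed law with $\mathrm E\log(1+\|\varepsilon_t\|)<\infty$.*

*(c) $\|B_j\|\le C\sqrt N(1+|j|)^{-\beta}$ and $\mathrm E\|\varepsilon_t\|^\alpha\le C$, where $0<\alpha\le2$ and $\alpha\beta>1$. If $\alpha>1$, the shocks are martingale differences.*

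### 2.2 Idiosyncratic Errors and Factor Strength

**Assumption 3.** We can write $u_t=\xi_tv_t$, where the scalars $\xi_t\ge1$ are $O_p(1)$ uniformly in $t$, and $V=(v_1,\ldots,v_T)$ satisfies $\|V\|=O_p(\sqrt{N+T})$.

With $\xi_t=1$ this is a standard condition of weak cross-sectional and serial dependence [17]. The scales $\xi_t$ may have arbitrary tails. No independence among $\{\xi_t\}$, $\{v_t\}$ and $\{\varepsilon_t\}$ is required.

For example, let $u_t=\sum_{j\ge0}\rho^j\zeta_{t-j}g_{t-j}$ with $0\le\rho<1$. Here $g_t$ is Gaussian with covariance of bounded norm, and the vectors $\zeta_tg_t$ are i.i.d. multivariate $t$ or Cauchy. Such serially correlated errors appear in the simulations of [25] but not in its theory. Put $\xi_t=\max\{1,\sup_j\rho^{j/2}|\zeta_{t-j}|\}$. Then $\|V\|\le\sum_j\rho^{j/2}\|(g_{1-j},\ldots,g_{T-j})\|$, so Assumption 3 holds.

Write $B(\omega)=\sum_jB_je^{-\mathrm ij\omega}$.

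**Assumption 4.** The factors have strength $s=s_{NT}\in(0,1]$. That is, if $q\ge1$, there is a deterministic $N\times q$ matrix $W$ with $\|W\|\le1$ such that $\sigma_q\{W^\top B(\omega)\}\ge s\sqrt N$ outside a set of frequencies of measure at most $\eta$.

The matrix $W$ is unknown and is used only in the proofs. The next lemma relates $s$ to the usual $q$-th dynamic eigenvalue $\sigma_q^2\{B(\omega)\}$.

**Lemma 2.2.** *(i) Suppose that the columns of all $B_j$ lie in a space of bounded dimension. If $\sigma_q\{B(\omega)\}\ge s_0\sqrt N$ outside a set of measure $\eta/2$, with $0<s_0\le1$, then Assumption 4 holds with $s=cs_0$ for a constant $c>0$.*

*(ii) Suppose that Assumption 2 holds and $\liminf_m\sigma_q\{B(\omega)\}/\sqrt N>0$ for almost every $\omega$. Then Assumption 4 holds for large $m$ with a constant $s$.*

Part (ii) is the usual pervasive case. It allows infinitely many static factors.

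## 3 Methodology and Theoretical Properties

Over $n$ dates, $q$ shocks supply about $qn$ degrees of freedom. A moving average of $q-1$ shocks has only about $(q-1)n$ parameters, even when its order is a small fraction of $n$. This count does not depend on the size of the shocks, and the following lemma makes it precise.

For $q\ge1$ and $\ell=[\eta n]$, put
$$
x_t=N^{-1/2}W^\top\sum_{|j|\le\ell}B_j\varepsilon_{t-j},\qquad t=1,\ldots,n. \tag{3.1}
$$
For a map $\Phi=(\Phi_1,\ldots,\Phi_n):\mathbb R^p\to(\mathbb R^q)^n$, define the trimmed distance
$$
D(\Phi)=\inf_{\theta\in\mathbb R^p}\ \min_{S\subset\{1,\ldots,n\},\,|S|\le2\bar q\eta n}\Big\{\frac1n\sum_{t\notin S}\|x_t-\Phi_t(\theta)\|^2\Big\}^{1/2}.
$$

**Lemma 3.1.** *Let Assumptions 1, 2 and 4 hold, with $q\ge1$, $n\to\infty$ and $n^{-\gamma}=o(s)$. Let $\Phi$ be a deterministic polynomial map of degree at most two in $p\le(q-1/4)n$ variables. Then $s=O_p\{D(\Phi)\}$.*

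Neither $\theta$ nor the coefficients of $\Phi$ need to be bounded. This is why no moments enter. Two choices of $\Phi$ lead to two estimators.

**Estimator 1: Trimmed Dynamic Singular Values (TDS)**

For $Z=(z_1,\ldots,z_T)$, let $\|Z\|_\eta$ be the smallest $x\ge0$ such that
$$
\#\{t:|w^\top z_t|>x\sqrt N\}\le\eta T\qquad\text{for every }\|w\|\le1 .
$$
This is a quantile analogue of $\|Z\|/\sqrt{NT}$. Let $L=[\eta T]$, and let $\mathcal M_j$ consist of all $N\times T$ matrices with columns
$$
a+\sum_{|l|\le L}A_le_{t-l},\qquad a\in\mathbb R^N,\quad A_l\in\mathbb R^{N\times j},\quad e_t\in\mathbb R^j .
$$
With $Y=(y_1,\ldots,y_T)$ and a threshold $\delta>0$, define
$$
\hat\sigma_{j+1}=\inf_{X\in\mathcal M_j}\|Y-X\|_\eta,\qquad
\hat q_{TDS}=\#\{1\le j\le\bar q:\hat\sigma_j>\delta\}.
$$
Thus $\hat q_{TDS}$ is the least number of shocks that leaves a residual whose cross-sectional averages are each small on most dates.

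**Estimator 2: Stacked Multivariate Kendall's tau (SMK)**

Let
$$
\hat K_y=\frac2{T(T-1)}\sum_{t<t'}\frac{(y_t-y_{t'})(y_t-y_{t'})^\top}{\|y_t-y_{t'}\|^2},
$$
with $0/0=0$. Let $\hat P$ project onto the eigenvectors of $\hat K_y$ whose eigenvalues exceed $\delta^2$.

Choose a window length $k$, and put $\nu=5\bar q^{\,2}k$ and $n=\nu k$. Divide the first $n[T/n]$ dates into blocks of $n$ consecutive dates, and each block into $\nu$ windows of $k$ consecutive dates. For block $b$, form the $Nk\times\nu$ matrix $X_b$, each column of which stacks the vectors $\hat Py_t/\sqrt N$ of one window. Define
$$
R_b=\#\{j:\sigma_j(X_b)>\delta\sqrt\nu\},\qquad
\hat q_{SMK}=\operatorname{median}_b\,[R_b/k+1/2].
$$
Kendall's tau is used only to select a linear projection, which cannot increase the dynamic rank. The projected observations are not normalized.

**Theorem 3.1.** *Let Assumptions 1–4 hold, and put $\Delta=m^{-1/2}+T^{-\gamma}$. Then $\hat\sigma_{q+1}=O_p(\Delta)$. If $q\ge1$ and $s/\Delta\to\infty$, then $s=O_p(\hat\sigma_q)$. Consequently,*
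$$
\lim_{m\to\infty}\Pr(\hat q_{TDS}=q)=1\qquad\text{whenever }\delta/\Delta\to\infty\text{ and }\delta/s\to0 .
$$

**Theorem 3.2.** *Let Assumptions 1–4 hold. Suppose that $n\le T$, $\delta/s\to0$ and $\delta k^\gamma\to\infty$. Suppose also that the largest $\xi_t$ in a window is $o_p(\delta^2\sqrt m)$, uniformly over windows. Then $\lim_{m\to\infty}\Pr(\hat q_{SMK}=q)=1$.*

For pervasive factors, the tuning parameters can be fixed without knowing $\gamma$ or the tail index.

**Corollary 3.1.** *Let Assumptions 1–4 hold with constant $s$. Then $\hat q_{TDS}$ is consistent with $\delta=1/\log m$. The estimator $\hat q_{SMK}$ is consistent with $\delta=1/\log k$ whenever $k\to\infty$ slowly enough. If $\sup_t\mathrm E\log\xi_t=O(1)$, one may take $k=[\sqrt{\log m}]$.*

**Remark 3.1.** When $B_j=0$ for $j\ne0$, the number $q$ is the static factor number. The corollary then covers stationary factors, skewed factors, and factors independent of the errors. These are three of the extensions asked for in [25].

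**Remark 3.2.** Theorem 3.1 remains true if an adversary replaces up to $\eta T/4$ of the vectors $y_t$ after seeing the data.

## 4 Detection Boundary

Fix $\bar q\ge2$ and $C_0\ge5$. Let $\mathcal P(\alpha,\beta,s)$ be the class of models (2.1) with $q\le\bar q$ that satisfy the following conditions.

- The shocks are strictly stationary, with conditional densities bounded by $C_0$.
- Condition (c) of Lemma 2.1 holds with $C=C_0$.
- We have $u_t=\xi_tv_t$, with $\xi_t\ge1$, $\mathrm E\xi_t^\alpha\le C_0$ and $\mathrm E\|V\|^2\le C_0(N+T)$.
- Assumption 4 holds with strength $s$.

**Theorem 4.1.** *Let $0<\alpha\le2$, $\beta\ge1$ and $\alpha\beta>1$. As $m\to\infty$,*
$$
\inf_{\hat q}\ \sup_{\mathcal P(\alpha,\beta,s)}\Pr(\hat q\ne q)\to0
\quad\Longleftrightarrow\quad
\frac{s}{m^{-1/2}+T^{1/\alpha-\beta}}\to\infty ,
$$
*where the infimum is over all estimators. Above the boundary, $\hat q_{TDS}$ with $\delta=\sqrt{s\Delta}$ and $\gamma=\beta-1/\alpha$ is uniformly consistent. Necessity holds already for i.i.d. symmetric shocks, $\xi_t=1$ and at most two static factors.*

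On the scale of dynamic eigenvalues, the condition reads
$$
Ns^2\gg1+N/T+NT^{2/\alpha-2\beta}.
$$
The first two terms give the level at which a static factor can be confused with the idiosyncratic errors. If $\beta\ge1/\alpha+1/2$, they dominate, so neither heavy tails nor dynamics affect the rate. If $\beta<1/\alpha+1/2$ and $T=O(N)$, every estimator loses a power of $T$.

The loss has a simple cause. One very large shock before the sample begins reproduces the tail of its own filter inside the sample. If that tail is irregular, it looks like a second sequence of shocks.

## 5 Conclusions

The number of dynamic factors can be determined without a spectral density, and neither fourth moments nor ellipticity is needed. The unavoidable trade-off is between the tail index and the memory of the filters, and Theorem 4.1 gives its exact order.

Several questions remain. Estimator 1 requires a nonconvex optimization, and our guarantee for Estimator 2 does not reach the boundary. We do not know whether the boundary can be attained in polynomial time. For $1/\alpha<\beta<1$ we have proved only the sufficiency half of Theorem 4.1. Our assumptions exclude discrete shocks, and errors whose coordinates are i.i.d. with infinite variance. Finally, the numerical constants were chosen to simplify the proofs, and we have not studied finite-sample performance.

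## Appendix A: Proofs of the Main Results

### Proof of Lemma 2.1

In each case $\|B_j\|\le\sqrt N\,b(|j|)$ for a nonincreasing function $b$. The deterministic conditions follow by summation. In case (c) this uses $2\beta-1\ge2\gamma$.

Stack the $k$ remainders in Assumption 2 and divide by $\sqrt{Nk}$. The result is $\sum_iG_i\varepsilon_i$, summed over the dates $i$ at distance $d_i>\ell$ from $\{1,\ldots,k\}$, with $\|G_i\|\le b(d_i)$. Each distance occurs twice. This settles (a).

In case (b), the norm is at most
$$
C\rho^{\ell/2}\sum_{d\ge1}\rho^{d/2}(\|\varepsilon_{1-d}\|+\|\varepsilon_{k+d}\|).
$$
Both series are finite almost surely by the Borel–Cantelli lemma, and the law of each is free of $k$.

In case (c) we use
$$
\mathrm E\Big\|\sum_iG_i\varepsilon_i\Big\|^\alpha\le2\sum_i\mathrm E\|G_i\varepsilon_i\|^\alpha=O(\ell^{1-\alpha\beta}).
$$
For $\alpha\le1$ the inequality follows from subadditivity. For $1<\alpha\le2$ and scalar martingale differences, it is the von Bahr–Esseen inequality [23]. The vector version follows by averaging, since $\|z\|^\alpha=c_\alpha\mathrm E|g^\top z|^\alpha$ for a standard Gaussian vector $g$. ∎

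### Proof of Lemma 2.2

(i) Identify the common column space with $\mathbb R^d$. Write $B(\omega)=Q(\omega)R(\omega)$, where $Q(\omega)\in\mathbb C^{d\times q}$ has orthonormal columns. Then
$$\sigma_q(W^\top B)\ge\sigma_q(W^\top Q)\,\sigma_q(B).$$

Draw $W$ uniformly from the spectral unit ball of $\mathbb R^{d\times q}$. For each $Q$, the function $\det(W^\top Q)$ is a nonzero polynomial in $W$, so it is nonzero almost surely. The continuous functions $Q\mapsto\mathrm E\{1-\sigma_q(W^\top Q)/(2c)\}_+$ therefore decrease to zero as $c\downarrow0$. The set of such $Q$ is compact, so the convergence is uniform by Dini's theorem. Hence $\sup_Q\Pr\{\sigma_q(W^\top Q)<c\}\le\eta/2$ for some $c>0$. Fubini's theorem gives a deterministic $W$ for which $\sigma_q\{W^\top Q(\omega)\}\ge c$ outside a set of measure $\eta/2$.

(ii) Choose $s_0\in(0,1]$ such that, for large $m$, $\sigma_q\{B(\omega)\}\ge2s_0\sqrt N$ outside a set of measure $\eta/4$. Let $P$ project onto the span of the columns of $B_j$, $|j|\le\ell_0$. By Parseval's identity and Markov's inequality, a large fixed $\ell_0$ gives $\|(I-P)B(\omega)\|\le s_0\sqrt N$ outside a set of measure $\eta/4$. Now apply (i) to $PB$. The resulting $W$ satisfies $W^\top PB=W^\top B$. ∎

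To prove Lemma 3.1 we need a volume bound whose constant does not depend on the dimension. We use Warren's theorem in the form given in [16, Theorem 6.2.1]. *If $R\ge p\ge2$, then $R$ real polynomials of degree at most $d$ in $p$ variables realize at most $(50dR/p)^p$ sign vectors in $\{-,0,+\}^R$.*

**Lemma A.1.** *Let $\Psi:\mathbb R^p\to\mathbb R^g$ be a polynomial map of degree at most two, with $\max\{2,g/2\}\le p\le g$. For $M\ge1$ and $0<h\le1$,*
$$
\operatorname{vol}\{z\in[-M,M]^g:\operatorname{dist}(z,\Psi(\mathbb R^p))\le h\sqrt g\}\le(5400M)^gh^{g-p}.
$$

*Proof.* Let $\bar\Psi$ be $\Psi$ with each coordinate clipped to $[-M,M]$. Clipping does not increase the distance to a point of the cube.

Consider the polynomials $\Psi_i-c$, for $i\le g$ and $c\in h\mathbb Z\cap[-M,M]$. Their number lies between $g$ and $3gM/h$. They therefore realize at most $(600M/h)^p$ sign vectors. A sign vector determines each coordinate of $\bar\Psi$ to within $h$.

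The set in question is thus covered by at most $(600M/h)^p$ closed balls of radius $2h\sqrt g$. The unit ball has volume at most $(2\pi e/g)^{g/2}$, so each of these balls has volume at most $(9h)^g$. ∎

### Proof of Lemma 3.1

The proof has three steps. Step 1 inverts the filter outside a subspace of small dimension. Step 2 bounds the density of the shocks on most dates. Step 3 applies Lemma A.1.

**Step 1.** Stack $x_1,\ldots,x_n$ into a vector $x$, and $\varepsilon_{1-\ell},\ldots,\varepsilon_{n+\ell}$ into a vector $\varepsilon$. Then $x=H\varepsilon$ for a deterministic $qn\times q(n+2\ell)$ matrix $H$. Put
$$C(\omega)=N^{-1/2}W^\top\sum_{|j|\le\ell}B_je^{-\mathrm ij\omega}.$$
Assumption 2 gives
$$\int\|C(\omega)-N^{-1/2}W^\top B(\omega)\|^2=O(n^{-2\gamma})=o(s^2).$$
By Assumption 4, the set $E=\{\omega:\sigma_q(C(\omega))<s/2\}$ therefore has measure at most $2\eta$ for large $m$.

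For $a\in(\mathbb R^q)^n$ put $\hat a(\omega)=\sum_ta_te^{-\mathrm it\omega}$. Parseval's identity gives
$$
\|H^\top a\|^2=\int\|C(\omega)^*\hat a(\omega)\|^2\ge\frac{s^2}4\int_{E^c}\|\hat a(\omega)\|^2 .
$$
Let $a^1,\ldots,a^d$ be an orthonormal basis of eigenvectors of $HH^\top$ for the eigenvalues below $s^2/8$. Each satisfies $\int_E\|\hat a^i\|^2>1/2$. By Bessel's inequality, $\sum_i\|\hat a^i(\omega)\|^2\le qn$ for every $\omega$. Hence $d\le4\eta qn$.

Let $H^+$ be the pseudo-inverse of $H$ restricted to the singular values that are at least $s/\sqrt8$. Put $\Pi=I-H^+H$. Then
$$
\varepsilon=H^+x+\Pi\varepsilon,\qquad\|H^+\|\le\sqrt8/s,\qquad\operatorname{rank}\Pi=d+2q\ell\le0.06\,n. \tag{A.1}
$$

**Step 2.** Fix $M\ge1$. Call a date $t\in[1-\ell,n+\ell]$ *regular* if $\|\varepsilon_t\|\le M$ and $f_t(\varepsilon_t)\le M$. Let $\mathcal E_M$ be the event that at most $\eta n$ of these dates are not regular. By Assumption 1 and Markov's inequality,
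$$\lim_{M\to\infty}\limsup_m\Pr(\mathcal E_M^c)=0.$$

For a fixed set $G$ of dates and a Borel set $A$, we claim that
$$
\Pr(\text{all dates in }G\text{ are regular},\ \varepsilon_G\in A)\le M^{|G|}\operatorname{vol}\big(A\cap[-M,M]^{q|G|}\big). \tag{A.2}
$$
To see this, condition on the shocks before date $1-\ell$. The joint density of $\varepsilon$ is then the product of the successive conditional densities. On the event in (A.2), bound each factor with $t\in G$ by $M$. Holding $\varepsilon_G$ fixed, integrate out the other dates in decreasing order of time. Each of these integrals equals one, which proves the claim.

**Step 3.** Let $0<h\le1/3$. Suppose that $\mathcal E_M$ holds and $D(\Phi)<hs$. Then
$$x=\Phi(\theta)+z+e,$$
where $\|e\|<hs\sqrt n$ and $z$ is supported on a set $S$ of at most $2\bar q\eta n$ dates. Let $G$ be the set of regular dates, and put $g=q|G|$. We have $(q-0.01)n\le g\le2\bar qn$.

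By (A.1), $\varepsilon_G$ lies within $h\sqrt{8n}\le3h\sqrt g$ of the image of
$$
\Psi_{S,G}(\theta,z,c)=\big(H^+\{\Phi(\theta)+z\}+c\big)_G ,
$$
where $z$ ranges over vectors supported on $S$ and $c$ over the range of $\Pi$. For fixed $S$ and $G$, this is a deterministic polynomial map of degree at most two. Its number of variables is at most
$$
(q-0.25)n+0.02n+0.06n\le g-0.16n .
$$
Add dummy variables so that there are exactly $g-\lceil n/10\rceil$ of them. For large $n$ this is possible, and the number is at least $g/2$.

There are at most $8^n$ pairs $(S,G)$. Lemma A.1 and (A.2) now give
$$
\Pr\{D(\Phi)<hs\}\le\Pr(\mathcal E_M^c)+8^nM^{2n}(5400M)^{2\bar qn}(3h)^{n/10}.
$$
First choose $M$ to make the first term small. Then choose $h$, depending only on $M$ and $\bar q$, so that the second term is at most $e^{-n}$. ∎

### Proof of Theorem 3.1

Let $Z$ have columns
$$z_t=y_t-\mu-\sum_{|j|\le L}B_j\varepsilon_{t-j}=\xi_tv_t+r_t^{(L)}.$$
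For every $\|w\|\le1$, at most $\eta T/4$ dates satisfy $|w^\top v_t|>2\|V\|/\sqrt{\eta T}$.

Next consider the dates with $\xi_t>M$, and the dates with $\|r_t^{(L)}\|>M\sqrt NL^{-\gamma}$. By Assumption 3, (2.2) and Markov's inequality, each of these two sets has at most $\eta T/4$ elements, with limiting probability arbitrarily close to one for large $M$. On that event,
$$
\|Z\|_\eta\le\frac{2M\|V\|}{\sqrt{\eta NT}}+ML^{-\gamma}.
$$
Since $(N+T)/(NT)\le2/m$ and $Y-Z\in\mathcal M_q$, we obtain
$$
\hat\sigma_{q+1}\le\|Z\|_\eta=O_p(\Delta). \tag{A.3}
$$

Now let $q\ge1$ and $s/\Delta\to\infty$. Take $n=T$ in (3.1), so that $x_t=W^\top(y_t-\mu-z_t)/\sqrt N$. Let
$$
\Phi_t(a,A,e)=a+\sum_{|l|\le L}A_le_{t-l},\qquad a\in\mathbb R^q,\quad A_l\in\mathbb R^{q\times(q-1)},\quad e_t\in\mathbb R^{q-1}.
$$
This map has degree at most two. For large $T$, its number of variables is
$$
q+q(q-1)(2L+1)+(q-1)(T+2L)\le(q-1)T+q^2(2L+1)\le(q-1/4)T .
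$$

Take any $X\in\mathcal M_{q-1}$, with columns $X_t$. The sequence $W^\top(X_t-\mu)/\sqrt N$ lies in the image of $\Phi$. Apply the definition of $\|\cdot\|_\eta$ to each column of $W$, both for $Y-X$ and for $Z$. Outside at most $2q\eta T$ dates,
$$
\|x_t-W^\top(X_t-\mu)/\sqrt N\|\le\sqrt q\,(\|Y-X\|_\eta+\|Z\|_\eta).
$$
Hence $D(\Phi)\le\sqrt q\,(\hat\sigma_q+\|Z\|_\eta)$. As $\|Z\|_\eta=o_p(s)$, Lemma 3.1 gives $s=O_p(\hat\sigma_q)$. The values $\hat\sigma_j$ are nonincreasing in $j$, so consistency follows.

The proof of (A.3) discarded only $3\eta T/4$ dates. It therefore still holds when $z_t$ is arbitrary on $\eta T/4$ further dates. The rest of the argument uses $Z$ only through (A.3), which proves Remark 3.2. ∎

### Proof of Theorem 3.2

The conditions imply $\delta\to0$, $k\to\infty$ and $m^{-1/2}=o(\delta)$. The blocks cover at least half of the dates. Let $b$ be a uniformly chosen block, independent of everything else. It suffices to prove
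$$
\Pr\{(q-1/2)k\le R_b<(q+1/2)k\}\to1 .
$$
Indeed, the expected fraction of blocks giving a wrong answer then tends to zero, and Markov's inequality handles the median.

**Step 1: upper bound.** Put $\ell'=[\eta k]$. Write each column of $X_b$ as a main part plus a remainder $e$. The main part comes from $\mu$ and from the shocks within distance $\ell'$ of the window. All main parts lie in one subspace, of dimension at most $1+q(k+2\ell')$.

Since $\operatorname{Tr}\hat K_y\le1$, the rank of $\hat P$ is at most $\delta^{-2}$. Therefore
$$\sum_{t\le T}\|\hat Pv_t\|^2\le\delta^{-2}\|V\|^2.$$
For a uniformly chosen window, Assumptions 2 and 3 now give
$$
\|e\|^2=O_p(k^{1-2\gamma})+\Big(\max_{t\in\text{window}}\xi_t^2\Big)\,O_p\Big(\frac k{\delta^2m}\Big)=o_p(k\delta^2).
$$
Thus only $o_p(\nu)=o_p(k)$ columns of $X_b$ have $\|e\|^2>k\delta^2/10$. These remainders form a matrix of rank $o_p(k)$, whatever their size.

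The other remainders form a matrix with squared Frobenius norm at most $\nu k\delta^2/10$. It has at most $k/10$ singular values above $\delta\sqrt\nu$. By Weyl's inequality,
$$
R_b\le1+qk+2q\eta k+k/10+o_p(k)\le(q+0.12)k+o_p(k).
$$
This completes the proof when $q=0$.

**Step 2: the projection retains the signal.** Let $q\ge1$. Let $t$ be a uniform date in block $b$, and let $t_0$ be an independent uniform date in $\{1,\ldots,T\}$.

We have $T^{-1}\|V\|_F^2\le m\|V\|^2/T=O_p(N)$. Also $\|\chi_t\|=O_p(\sqrt N)$, by Assumptions 1 and 2. Hence $\|y_t-y_{t_0}\|=O_p(\sqrt N)$. By the definition of $\hat P$,
$$
\operatorname{Tr}\{W^\top(I-\hat P)\hat K_y(I-\hat P)W\}\le q\delta^2 .
$$
The left side is the average over pairs of dates of $\|W^\top(I-\hat P)(y_i-y_j)\|^2/\|y_i-y_j\|^2$. Markov's inequality therefore gives
$$
\|W^\top(I-\hat P)(y_t-y_{t_0})\|=O_p(\delta\sqrt N).
$$

Define $x_t$ on block $b$ as in (3.1), with $\ell=[\eta n]$. Put $a=N^{-1/2}W^\top\{(I-\hat P)y_{t_0}-\mu\}$. Then
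$$
d_t:=x_t-a-\frac{W^\top\hat Py_t}{\sqrt N}
=\frac{W^\top\{(I-\hat P)(y_t-y_{t_0})-u_t-r_t^{(\ell)}\}}{\sqrt N}.
$$
Since $\sum_i\|W^\top v_i\|^2\le q\|V\|^2$, we obtain
$$\|d_t\|=O_p(\delta+m^{-1/2}+n^{-\gamma})=O_p(\delta).$$
Let $d^*$ be the $([2\bar q\eta n]+1)$-th largest value of $\|d_i\|$ over the dates $i$ of block $b$. By Markov's inequality again, $d^*=O_p(\delta)$.

**Step 3: lower bound.** Put $R=[(q-1/2)k]$. Let $\Phi$ take a $qk\times R$ matrix $U_1$, an $R\times\nu$ matrix $U_2$ and a vector in $\mathbb R^q$. It unstacks $U_1U_2$ into $n$ vectors of $\mathbb R^q$ and adds the given vector to each. This map has degree at most two. For large $k$, its number of variables is
$$
R(qk+\nu)+q\le(q-1/2)n+n/5+q\le(q-1/4)n .
$$

Suppose that $R_b\le R$. The matrix $(I_k\otimes W^\top)X_b$ has $qk$ rows, and at most $R$ of its singular values exceed $\delta\sqrt\nu$. It is therefore within Frobenius distance $\delta\sqrt{qn}$ of a matrix of rank at most $R$. By Step 2, the trimmed distance on block $b$ then satisfies
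$$D(\Phi)\le\sqrt q\,\delta+d^*.$$
The right side is $o_p(s)$.

By stationarity, $D(\Phi)$ has the same law on every block. Since $n^{-\gamma}\le k^{-\gamma}=o(s)$, Lemma 3.1 applies and shows that $\Pr(R_b\le R)\to0$. ∎

### Proof of Corollary 3.1

The first claim holds because $\Delta\log m\to0$.

For the second, Assumption 3 gives $\pi_m:=\sup_t\Pr(\xi_t>m^{1/4})\to0$. Take $k\to\infty$ with $k\le\sqrt{\log m}$ and $k\pi_m\to0$. The largest $\xi_t$ in a given window is then at most $m^{1/4}=o(\delta^2\sqrt m)$ with probability tending to one, uniformly over windows. The other conditions of Theorem 3.2 are immediate. If $\sup_t\mathrm E\log\xi_t=O(1)$, then $\pi_m=O(1/\log m)$, so $k=[\sqrt{\log m}]$ is allowed. ∎

### Proof of Theorem 4.1

**Sufficiency.** Take any sequence of models in the class, and pass to a subsequence on which $q$ is constant. By Lemma 2.1 and Markov's inequality, Assumptions 1–4 hold with $\gamma=\beta-1/\alpha$. Theorem 3.1 applies with $\delta=\sqrt{s\Delta}$. As the sequence was arbitrary, the convergence is uniform.

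**Necessity.** Suppose that the ratio does not diverge. Then, for some constant $A\ge1$, either $s\le Am^{-1/2}$ or $s\le AT^{1/\alpha-\beta}$ along a subsequence. Let $\varrho$ be the maximal error probability of an estimator $\hat q$ over the class. In each case we show that
$$\varrho\ge c(1-\varrho)$$
for large $m$, with $c>0$ depending only on $A,\alpha,\beta$. This gives $\varrho\ge c/(1+c)$. Throughout, $\mu=0$, $\xi_t=1$, and "uniform" means uniform on $[-1,1]$.

**Case 1: $s\le Am^{-1/2}$.** Let $\varepsilon_t$ be i.i.d. uniform. For each $\lambda\in\{\pm1\}^N$, the model $y_t=Am^{-1/2}\lambda\varepsilon_t$ belongs to the class and has $q=1$.

Now draw $\lambda$ at random from $\{\pm1\}^N$, and let $\iota$ be a Bernoulli variable with mean $A^{-2}$, all independently. Put
$$y_t=u_t=\iota Am^{-1/2}\lambda\varepsilon_t.$$
This array is uncorrelated across series and dates, and $\mathrm E\|V\|^2\le NT/m\le N+T$. It is therefore a model in the class with $q=0$. Conditioning on $\iota=1$ and on $\lambda$ gives $\varrho\ge A^{-2}(1-\varrho)$.

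**Case 2: $s\le AT^{1/\alpha-\beta}$.** Put $b=(4T)^{-\beta}$ and $J=4^\beta AT^{1/\alpha}$, so that $bJ=AT^{1/\alpha-\beta}$. Let
$$
\varepsilon_t=a_t+J\kappa_t ,
$$
where all variables on the right are independent, $a_t$ is uniform, and $\kappa_t\in\{0,\pm1\}$ with $\Pr(\kappa_t=1)=\Pr(\kappa_t=-1)=J^{-\alpha}/2$. These shocks are i.i.d. and symmetric. Their density is at most $1/2$, and $\mathrm E|\varepsilon_t|^\alpha\le4$.

Let $w_1,w_2\in\mathbb R^N$ be orthonormal. For any numbers $z_j\in[-1,1]$, consider
$$
\frac{y_t}{\sqrt N}=w_1\varepsilon_t+bw_2\sum_{j=T+1}^{3T}z_j\varepsilon_{t-j}. \tag{A.4}
$$
We have $b\le(1+j)^{-\beta}$ for $j\le3T$. Taking $W=w_1$ shows that this model belongs to the class, with $q=1$ and strength one. Draw the $z_j$ i.i.d. uniform, independently of the shocks. Under the resulting mixture, $\Pr(\hat q=2)\le\varrho$.

For $1\le t\le T$, the sum in (A.4) involves only shocks with dates in $[1-3T,-1]$. For $\tau=T,\ldots,2T$, let $\mathcal F_\tau$ be the event that $\kappa_{-\tau}=1$ and all other $\kappa_i$ in this range vanish. These events are disjoint. Their total probability is
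$$
\frac{T+1}2J^{-\alpha}(1-J^{-\alpha})^{3T-2}\ge c>0,
$$
because $TJ^{-\alpha}=(4^\beta A)^{-\alpha}$ is constant. On $\mathcal F_\tau$,
$$
\frac{y_t}{\sqrt N}=w_1\varepsilon_t+bJw_2z_{t+\tau}+bw_2\sum_{j=T+1}^{3T}z_ja_{t-j},\qquad1\le t\le T. \tag{A.5}
$$

We now construct a model with $q=2$ whose sample has exactly this conditional law. Let $\{\zeta_t\}$ and $\{a_t'\}$ be i.i.d. uniform sequences, independent of each other and of $\{\varepsilon_t\}$. Take the shocks $(\varepsilon_t,\zeta_t)^\top$, set $B_j=0$ for $j\ne0$, and put
$$
B_0=\sqrt N\,(w_1,\ bJw_2),\qquad u_t=\sqrt N\,bw_2\sum_{j=T+1}^{3T}\zeta_{j-\tau}a'_{t-j}.
$$
In (A.5), the variables $\varepsilon_1,\ldots,\varepsilon_T$, the $z_j$ and the $a_i$ with $i<0$ are mutually independent, and are independent of $\mathcal F_\tau$. The substitution $z_j=\zeta_{j-\tau}$ therefore shows that the two samples have the same law.

It remains to check that the new model belongs to the class. Its shocks are i.i.d. and symmetric, with density at most $1/4$ and $\alpha$-th moment at most $5$. For large $T$ we have $s\le bJ\le1$, so $\|B_0\|=\sqrt N$ and Assumption 4 holds with $W=(w_1,w_2)$. Since $\beta\ge1$,
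$$
\mathrm E\|V\|^2\le\sum_{t=1}^T\mathrm E\|u_t\|^2\le2NT^2b^2\le N .
$$

Under the mixture (A.4), it follows that $\Pr(\hat q=2\mid\mathcal F_\tau)\ge1-\varrho$ for every $\tau$. Hence
$$
\varrho\ge\Pr(\hat q=2)\ge c(1-\varrho).\qquad∎
$$
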